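# The Cost of Averaging in Mixed-Precision Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can have exactly additive logits and still have high-order interactions in its scalar loss. We determine how much those interactions can obstruct precision allocation. The classifiers considered have $G$ tensors, two precisions per tensor, and additive logit perturbations of total range at most $\Lambda$. The objective is unclipped mean teacher KL, and $G+1$ output profiles determine it exactly. Suppose a selector sees only exact mean losses, and let $\Lambda=\beta\log G$. For fixed regret $0<\varepsilon\le1$, the worst-case profile order required is $G^{\min\{1,\beta/2\}+o(1)}$. With arbitrary adaptive, randomized choices of allocations, the worst-case number of measurements required is $\exp(G^{\min\{1,\beta/4\}+o(1)})$. It is $e^{\Omega(G)}$ for $\beta>4$ and even $G$. The lower bounds use affine-quantized binary classifiers. The matching upper exponents hold for any number of classes and come from damping an interaction expansion. Retaining one loss per input reduces the required order to $O(\log G)$.

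## 1 Introduction

A sensitivity table compresses calibration data twice. Each output vector becomes a loss, and the losses are then averaged over inputs. Either step may remove information needed to choose bit widths.

Mantis Discovery [1] gives two theoretical limits on such measurements. Its Theorem 1 hides an optimal allocation from both scalar and output profiles, so it does not separate them. Its Proposition 2 gives a classifier with additive logits whose KL loss has a nonzero interaction of order $G$. A nonzero interaction can be negligible, however. That proposition gives no lower bound on regret or on the number of measurements.

We determine how far the second example can be strengthened. The controlling quantity is the total range $\Lambda$ of the logit perturbations. When $\Lambda$ is a sufficiently large multiple of $\log G$, exponentially many exact mean losses can leave a selector asymptotically no better than random choice, although singleton outputs solve the problem. The threshold multiple is four. Below it, subexponentially many measurements always suffice. For profiles anchored at the high-precision reference, nearly full order is already required at the multiple two.

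| Retained information | Profile order | Allocations measured |
|---|---|---|
| Logits on each input | $1$ | $G+1$ |
| Loss on each input | $O(\log G)$ | $\exp(O(\log^2G))$ |
| Mean loss | $G^{\min\{1,\beta/2\}+o(1)}$ | $\exp(G^{\min\{1,\beta/4\}+o(1)})$ |

Table 1: Worst-case requirements for additive logits, unclipped KL, $\Lambda=\beta\log G$, and fixed regret in $(0,1]$. The first two rows are upper bounds. The last row has matching upper and lower exponents. The last column allows arbitrary allocations.

**Relation to prior work.** CLADO and CoopQ estimate cross-layer interactions from scalar evaluations [2, 3]. The scores in [1] truncate the anchored decomposition [4], and the two constructions of [1] are the closest results we know.

Our adaptive lower bound uses the hidden-partition argument from submodular optimization [5, 6]. The new difficulty is to make a positive mixture of analytic, convex KL losses conceal the partition exactly, within the smallest logit range. We use rational Gaussian quadrature [7]. Quadrature for the logarithm [8] and moment-matching lower bounds [9] are established ideas.

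The upper bounds use a change of variable from Barvinok's interpolation method [10] and the low-degree algorithm of Linial, Mansour, and Nisan [11]. Trefethen describes the exponential cost of analytic continuation along a strip [12]. We also need a joint-cumulant estimate that is independent of the number of classes. Termwise bounds from the moment-partition formula [13] lose an exponential factor, which would change our exponents, so we prove the required estimate directly.

## 2 Observations and scores

An allocation is a vector $a\in\{0,1\}^G$, where $a_g=1$ assigns two bits to tensor $g$ and $a_g=0$ assigns four. Write $|a|=\sum_ga_g$. A storage bound specifies a known, nonempty feasible set $\mathcal A$. Measured allocations need not be feasible. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Additive classifiers

For a vector $v$, let $\operatorname{osc}(v)=\max_yv_y-\min_yv_y$. An instance in $\mathcal C(G,\Lambda)$ consists of a feasible set, a finitely supported input law, teacher probabilities $p(x)$ on any finite set of classes, and logits

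$$
z_a(x)=z_0(x)+\sum_ga_gd_g(x),\qquad \sum_g\operatorname{osc}(d_g(x))\le\Lambda. \tag{1}
$$

For two classes, the second sum is the range of the logit margin over all allocations. The first equation says that the output reconstruction of [1] is exact.

Let $\ell(a,x)=\mathrm{KL}(p(x)\,\|\,\operatorname{softmax}z_a(x))$ and $R(a)=\mathbb E_x\ell(a,x)$. Losses are unclipped unless stated otherwise. Extend (1) to real $a$. Then $\partial\ell/\partial a_g$ is a difference of two averages of the entries of $d_g(x)$, so

$$
|\ell(a,x)-\ell(a',x)|\le\Lambda\qquad(a,a'\in\{0,1\}^G). \tag{2}
$$

The regret of $\widehat a\in\mathcal A$ is $R(\widehat a)-\min_{\mathcal A}R$. Normalized regret, as in [1], divides this by the expected regret of a uniformly random feasible allocation.

A *mean-loss rule* knows $G$, $\Lambda$, and $\mathcal A$, and otherwise observes only exact values of $R$. It may use randomness and unlimited computation. We consider two resources needed for expected regret at most $\varepsilon$ on every instance in $\mathcal C(G,\Lambda)$:

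- $r^*$ is the least order $r$ for which the profiles $\{R(a):|a|\le r\}$ suffice.
- $T^*$ is the least number of adaptively chosen values $R(a)$ that suffices.

For comparison, output scoring needs only $G+1$ allocations. By (2), Hoeffding's inequality, and a union bound, evaluating them on $O(G\Lambda^2/\varepsilon^2)$ sampled inputs gives expected regret at most $\varepsilon$.

### 2.2 Damped interaction scores

Let $\overline R$ be the multilinear extension of $R$. For a center $a^\circ\in\{0,\tfrac12\mathbf 1\}$, expand

$$
F_a(t)=\overline R\bigl(a^\circ+t(a-a^\circ)\bigr)=\sum_kI_k(a)t^k. \tag{3}
$$

When $a^\circ=0$, $I_k(a)$ is the sum of the order-$k$ anchored interactions within the support of $a$. It is determined by the profiles of order at most $k$. The score in [1] is $S_r=\sum_{k\le r}I_k$.

When $a^\circ=\frac12\mathbf1$, we have $I_k=\sum_{|S|=k}\widehat R(S)\chi_S$. Here $\chi_S(a)=\prod_{g\in S}(2a_g-1)$, and $\widehat R(S)$ is the mean of $R\chi_S$ over uniform allocations.

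At either center, a *damped score* has the form

$$
D_r(a)=\sum_{k\le r}\omega_kI_k(a),\qquad 0\le\omega_k\le1. \tag{4}
$$

The weights are given in (8). They depend only on $r$, $\Lambda$, and the center.

## 3 What mean losses determine

### 3.1 The required profile order

**Theorem 1.** *For $G\ge2$, $\Lambda\ge8$, and $0<\varepsilon\le1$,*

$$
c\Lambda^{-2}\min\bigl\{G,\,e^{\Lambda/2-4\sqrt{\varepsilon\Lambda}}\bigr\}-1\ \le\ r^*\ \le\ Ce^{\Lambda/2}\bigl(\Lambda^3+\log(1/\varepsilon)\bigr).
$$

*Minimizing a damped anchored score achieves the upper bound. The lower bound holds for affine-quantized binary classifiers with $G$ three-weight branches and menu $\{2,4\}$.*

The upper bound does not depend on $G$. For fixed $\Lambda$ and $\varepsilon$, bounded order therefore suffices despite nonzero interactions of order $G$. The undamped score does not provide the corresponding approximation guarantee.

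**Proposition 2.** *If $\Lambda<\pi$, then $\max_a|S_r(a)-R(a)|\to0$ geometrically in $r$, uniformly over $G$ and $\mathcal C(G,\Lambda)$. If $\Lambda>\pi$, there are binary instances, one for each $G$, with*

$$
\limsup_{r\to\infty}\ \lim_{G\to\infty}|S_r(\mathbf1)-R(\mathbf1)|=\infty .
$$

Additional exact profiles can thus make the score arbitrarily inaccurate, without any sampling error.

### 3.2 Arbitrary adaptive measurements

**Theorem 3.** *For $G\ge2$, $\Lambda\ge8$, and $0<\varepsilon\le1$,*

$$
c\Lambda^{-3}\min\bigl\{G,\,e^{\Lambda/4-4\sqrt{\varepsilon\Lambda}}\bigr\}-2\ \le\ \log(1+T^*)\ \le\ Ce^{\Lambda/4}\bigl(\Lambda^3+\log(1/\varepsilon)\bigr)\log G .
$$

*The upper bound uses only the reference and independent uniform allocations. The lower bound holds for the architecture in Theorem 1.*

Always $r^*\le G$ and $T^*\le2^G$. For fixed $\beta>0$ and $\varepsilon\in(0,1]$, substituting $\Lambda=\beta\log G$ gives

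$$
r^*=G^{\min\{1,\beta/2\}+o(1)},\qquad \log T^*=G^{\min\{1,\beta/4\}+o(1)}.
$$

Both exponents have one source. A positive combination of $m$ binary KL losses can equal a parabola at $2m+1$ nearby points, yet fall substantially below it beyond distance about $2\log m$. Other inputs cancel the parabola and leave only this deficit. An allocation can lie at logit distance $\Lambda$ from the reference, but only $\Lambda/2$ from the center of the cube. These distances give $m\approx e^{\Lambda/2}$ and $m\approx e^{\Lambda/4}$.

Above the second threshold, the failure is nearly complete.

**Theorem 4.** *Fix $\beta>4$ and let $\Lambda=\beta\log G$. There is $c_\beta>0$ such that, for all sufficiently large even $G$, every mean-loss rule making at most $e^{c_\beta G}$ measurements has expected regret at least $c_\beta\log G$ and expected normalized regret at least $1-o(1)$ on some instance in $\mathcal C(G,\Lambda)$. The instances have the architecture in Theorem 1 and $O(G^2)$ inputs.*

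*If each input's loss is clipped at a fixed $L\ge1$, the same conclusion holds with $\exp(c_\beta G/\log^2G)$ measurements and expected regret at least $c_\beta$.*

The clipped statement includes the loss used in [1], where $L=5$.

### 3.3 Keeping one loss per input

**Proposition 5.** *For $0<\varepsilon\le1$ and every instance in $\mathcal C(G,\Lambda)$, the values $\ell(a,x)$ with $|a|\le\lceil4\Lambda+\log(2/\varepsilon)\rceil$ determine the loss of every allocation on $x$ to within $\varepsilon/2$.*

Averaging these estimates and minimizing gives regret at most $\varepsilon$. Discarding the output vector therefore costs at most linear order in $\Lambda$. The exponential order in Theorem 1 arises from averaging before extrapolating.

## 4 Discussion

For additive logits, the gap between output and mean-loss observations can be exponential, and the perturbation range determines when this happens. Measuring around the center of the cube improves the exponent over anchoring. Adaptivity does not improve it further.

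These are worst-case information bounds in real arithmetic. The lower bounds exclude per-input and small-batch losses, and they make no claim about typical trained networks. The upper bounds require exact additivity and unclipped KL, and they do not address the computation needed to minimize a score. For fixed $\Lambda$, Theorem 3 gives polynomially many measurements but does not determine the optimal power of $G$.

# Supplementary material

## A Upper bounds

### A.1 Joint cumulants

The joint cumulant $\kappa(X_1,\ldots,X_k)$ is the coefficient of $t_1\cdots t_k$ in $\log\mathbb Ee^{\langle t,X\rangle}$.

**Lemma 6.** *Let $0<\eta\le1/2$ and $k\ge2$. If $X$ is finitely supported and $X_i$ lies in an interval of length $o_i$, then*

$$
|\kappa(X_1,\ldots,X_k)|\le C_\eta\,k!\prod_i\frac{o_i}{(1-\eta)\pi},\qquad C_\eta=\exp(C\eta^{-3}).
$$

*Proof.* After translating and scaling, assume $|X_i|\le1$. Put $\varrho=(1-\eta)\pi/2$. We must show $|\kappa|\le C_\eta k!\varrho^{-k}$.

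Work with polynomials modulo $t_1^2,\ldots,t_k^2$. Write $f_S$ for the coefficient of $\prod_{i\in S}t_i$. The norm $\|f\|=\sum_S|f_S|(5/k)^{|S|}$ is submultiplicative.

Let $M=\mathbb Ee^{\langle t,X\rangle}$, and let $\widehat M$ be its empirical version from $N=\lceil(20e^5/\eta)^2\rceil$ independent samples $X^{(1)},\ldots,X^{(N)}$. Each coefficient of $V=M-\widehat M$ has expected absolute value at most $N^{-1/2}$. Hence $\mathbb E\|V\|\le e^5N^{-1/2}$, and we may fix samples with $\|V\|\le\eta/20$. Since $V$ has no constant term,

$$
\log M=\log\widehat M+\sum_{j=1}^k\frac{(-1)^{j-1}}jV^j\widehat M^{-j}. \tag{5}
$$

Let $W(u)=N^{-1}\sum_ne^{u_n}$. On the complex polydisc of radius $(1-\eta/2)\pi/2$, we have $|W|\le5$ and

$$
\operatorname{Re}W\ge e^{-\pi/2}\sin(\eta\pi/4)\ge\eta/10.
$$

Thus $f_0=\log W$ is bounded there by $b_0=10/\eta$, and $f_j=W^{-j}$ by $b_j=(10/\eta)^j$ for $j\ge1$. Cauchy's estimates for their Taylor coefficients give

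$$
\sum_\alpha|f_{j,\alpha}|\varrho^{|\alpha|}\le b_j(2/\eta)^N .
$$

Substitute $u_n=\langle t,X^{(n)}\rangle$, so that $W$ becomes $\widehat M$. A monomial $u^\alpha$ contributes only to sets of size $|\alpha|$, and each such coefficient has absolute value at most $|\alpha|!$. The coefficient of $t_1\cdots t_k$ in $V^jf_j$ is therefore at most

$$
b_j(2/\eta)^N\sum_S|(V^j)_S|\,(k-|S|)!\,\varrho^{|S|-k}
\ \le\ b_j(2/\eta)^Nk!\,\varrho^{-k}\|V\|^j
$$

in absolute value. Here we used $(k-s)!\le k!(e/k)^s$ and $e\varrho<5$. Summing in (5) gives $|\kappa|\le(10/\eta+1)(2/\eta)^Nk!\varrho^{-k}$. Since $N=O(\eta^{-2})$, the lemma follows. ∎

### A.2 Continuation from a center

Set $\lambda=\Lambda$ for the center $0$ and $\lambda=\Lambda/2$ for the center $\frac12\mathbf1$. Then $|a_g-a^\circ_g|\le\lambda/\Lambda$. For $t\in[0,1]$,

$$
\frac{F_a^{(k)}(t)}{k!}=\sum_{|S|=k}\partial_S\overline R\bigl(a^\circ+t(a-a^\circ)\bigr)\prod_{g\in S}(a_g-a_g^\circ).
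$$

The derivative $\partial_S\overline R$ is an average of mixed differences of $\ell$. Each mixed difference is an average of the corresponding mixed derivative over $[0,1]^S$.

For $k\ge2$, that derivative is the joint cumulant of the entries $(d_g(x))_Y$, $g\in S$, with $Y$ drawn from a softmax distribution. Apply Lemma 6 and

$$
\sum_{|S|=k}\prod_{g\in S}\operatorname{osc}(d_g(x))\le\Lambda^k/k!.
$$

This gives

$$
\frac{|F_a^{(k)}(t)|}{k!}\le C_\eta\left(\frac{\lambda}{(1-\eta)\pi}\right)^k\qquad(t\in[0,1]). \tag{6}
$$

The bound also holds for $k=1$, because $|F_a'|\le\lambda$ and we may take $C_\eta\ge\pi$.

Now assume $\Lambda\ge8$, and set $\eta=1/\Lambda$ and $h=(1-\eta)^2\pi/\lambda$. Let $t$ be a complex number within distance $h$ of $[0,1]$. Expanding around the nearest point of that interval and using (2) and (6) yields

$$
|F_a(t)-F_a(0)|\le\Lambda+C_\eta/\eta\le e^{C\Lambda^3}. \tag{7}
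$$

Define

$$
s=2h/\pi,\qquad w_0=e^{-1/s},\qquad \theta=1-w_0/2,\qquad \varphi(\zeta)=-s\log(1-\theta\zeta).
$$

The map $\varphi$ sends the closed unit disc into the neighborhood in (7). To check this, put $w=1-\theta\zeta$, so $|w-1|<1$ and $\operatorname{Re}w\ge w_0/2$.

- If $w_0\le|w|\le1$, then $\operatorname{Re}\varphi\in[0,1]$ and $|\operatorname{Im}\varphi|<h$.
- If $|w|>1$, then $|w|<2$ and $|\arg w|<\pi/3$. Hence $|\varphi|\le s\sqrt{\log^22+\pi^2/9}<h$.
- If $|w|<w_0$, then $|w|\ge w_0/2$ and $|\arg w|<\pi/3$. The same estimate bounds $|\varphi-1|$.

The point $\rho=(1-w_0)/\theta$ satisfies $\varphi(\rho)=1$. Since $1/s\le\lambda/2+2$, we have $1-\rho\ge w_0/2\ge e^{-\lambda/2}/15$. Set

$$
\omega_k=\sum_{j\le r}\rho^j\,[\zeta^j]\varphi(\zeta)^k, \tag{8}
$$

where $[\zeta^j]$ extracts a Taylor coefficient. The coefficients of $\varphi$ are nonnegative and $\varphi(0)=0$. Thus $\omega_k\in[0,1]$, and $\omega_k=0$ for $k>r$.

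With these weights, $D_r(a)$ is the degree-$r$ Taylor polynomial of $F_a\circ\varphi$ evaluated at $\rho$. The full series has value $R(a)$ there. By (7) and Cauchy's estimates,

$$
\max_a|D_r(a)-R(a)|\le\frac{e^{C\Lambda^3}\rho^{r+1}}{1-\rho}\le\exp\bigl(C'\Lambda^3-re^{-\lambda/2}/15\bigr) \tag{9}
$$

for an absolute constant $C'$.

*Upper bounds in Theorems 1 and 3.* Some $r\le Ce^{\lambda/2}(\Lambda^3+\log(1/\varepsilon))$ makes (9) at most $\varepsilon/4$. The regret from minimizing a score is at most twice its uniform error. Taking the center $0$ proves the upper bound in Theorem 1.

For the other center, estimate the Fourier coefficients of $R-R(0)$ through degree $r$ from $T$ uniform allocations. There are at most $(G+1)^r$ coefficients. By (2), each estimate has expected absolute error at most $\Lambda/\sqrt T$. Take

$$
T=\bigl\lceil(4\Lambda(G+1)^r/\varepsilon)^2\bigr\rceil .
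$$

Since $0\le\omega_k\le1$, the estimated score has expected uniform error at most $\varepsilon/2$. This proves the upper bound in Theorem 3. ∎

### A.3 Undamped scores and individual inputs

*Proof of Proposition 2.* If $\Lambda<\pi$, choose $\eta$ with $\Lambda<(1-\eta)\pi$ and sum (6) at $t=0$ over $k>r$.

If $\Lambda>\pi$, use one input with teacher probability $1/2$, reference margin zero, and margin perturbations $\Lambda/G$. Then $R(a)=f(\Lambda|a|/G)$, where $f(z)=\log\cosh(z/2)$.

The term $I_k(\mathbf1)$ equals $\binom Gk$ times the $k$th forward difference of $f$ at zero with step $\Lambda/G$. It tends to $\Lambda^kf^{(k)}(0)/k!$ as $G\to\infty$. The Taylor series of $f$ has radius $\pi$. These limiting terms, and hence their partial sums, are unbounded, whereas $R(\mathbf1)=f(\Lambda)$ is fixed. ∎

*Proof of Proposition 5.* Fix $x$. Let $q=\operatorname{softmax}z_0$ and $v_{gy}=\exp(d_{gy}-\langle p,d_g\rangle)-1$. Then

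$$
Z(a):=e^{\ell(a,x)-\ell(0,x)}=\sum_yq_y\prod_g(1+a_gv_{gy}).
$$

The profiles through order $r$ determine the terms of this multilinear polynomial through degree $r$. Bernoulli's inequality gives

$$
1+e|v_{gy}|\le(1+|v_{gy}|)^e\le\exp(e\operatorname{osc}(d_g)).
$$

The remaining terms therefore total at most $e^{e\Lambda-r-1}$ in absolute value. By (2), $Z(a)\ge e^{-\Lambda}$. Raise the truncation to $e^{-\Lambda}$ if it is smaller, and take its logarithm. The resulting error is at most $e^{(1+e)\Lambda-r-1}\le\varepsilon/2$. ∎

## B A positive combination that imitates a parabola

Let $K_p(z)=\log(1-p+pe^z)-pz$. This is the KL loss when a binary teacher with probability $p$ has its margin shifted by $z$.

We use three classical results.

- **Gaussian quadrature [7].** A positive continuous weight on $[0,1]$ has an $m$-node rule with distinct interior nodes and positive weights, exact through degree $2m-1$. The rule depends continuously on the moments of the weight. The integral exceeds the rule for an integrand with positive continuous $2m$th derivative.
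- **Poincaré–Miranda [14].** A continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if each component is positive on one, and negative on the other, of the corresponding pair of opposite faces.
- **Markov's inequality [15].** A polynomial $P$ of degree at most $Q$ satisfies $\max|P'|\le2Q^2\max|P|$ on $[0,1]$. For nonnegative $P$, integrating near a maximum gives $\max P\le4Q^2\int_0^1P$.

**Lemma 7.** *For every integer $m\ge1$ and every $\delta>0$, there are $p_1,\ldots,p_m\in(0,1)$, positive $\mu_1,\ldots,\mu_m$, and*

$$
m\delta\le B\le2\log m+3m\delta+3\log\log(8m)+C \tag{10}
$$

*such that $H(z)=z^2/2-\sum_i\mu_iK_{p_i}(z)$ has the following properties.*

1. *$H(j\delta)=0$ for all integers $|j|\le m$.*
2. *$H(z)\ge0$ for $|z|\ge m\delta$, and $H$ is convex on $[m\delta,\infty)$.*
3. *$\sum_i\mu_i\le2B$, and $H(z)\ge(z-B)^2/2$ for $z\ge B$.*

*Proof.* For $-m\le j<m$, choose $\xi_j\in[j\delta,(j+1)\delta]$. Put $y_j=e^{\xi_j}-1$ and $\Omega(p)=\prod_j(1+py_j)$. Let $(p_i,v_i)$ be the nodes and weights of the $m$-node Gaussian rule for $dp/\Omega(p)$ on $[0,1]$. Set

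$$
w_i=v_i\Omega(p_i),\qquad \mu_i=\frac{w_i}{p_i(1-p_i)}.
$$

With $y=e^z-1$, we have $K_p'(z)=p(1-p)y/(1+py)$. Therefore

$$
H'(z)=y\left[\int_0^1\frac{dp}{1+py}-\sum_i\frac{w_i}{1+p_iy}\right]. \tag{11}
$$

The bracket is the quadrature error for $\Omega(p)/(1+py)$. For $y\ne0$, this integrand is a polynomial of degree at most $2m-1$ plus $\Omega(-1/y)/(1+py)$. The $2m$th derivative of $1/(1+py)$ is positive, and $\Omega(-1/y)=y^{-2m}\prod_j(y-y_j)$. Hence

$$
\operatorname{sign}H'(z)=\operatorname{sign}\Bigl(z\prod_j(z-\xi_j)\Bigr). \tag{12}
$$

*Exact agreement.* Consider the $2m$ increments $H((j+1)\delta)-H(j\delta)$ as continuous functions of $\xi$. Inside the $j$th interval, every factor in (12) other than $z-\xi_j$ has a fixed sign. The $j$th increment thus has strictly opposite signs on the faces $\xi_j=j\delta$ and $\xi_j=(j+1)\delta$. Poincaré–Miranda gives a common zero, necessarily in the interior of the box. Fix this $\xi$. Since $H(0)=0$, property 1 holds.

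*Sign and convexity.* Equation (12) gives $H\ge0$ outside $(-m\delta,m\delta)$. Also,

$$
H''(z)=1-\sum_i\frac{w_i(1+y)}{(1+p_iy)^2}
$$

has at most $2m$ real zeros and tends to one as $z\to\infty$. The function $H'$ has $2m+1$ distinct zeros in $(-m\delta,m\delta)$. Rolle's theorem places all the zeros of $H''$ in that interval, which proves property 2.

*Location of the nodes.* Up to a positive constant, $\Omega(p)=\prod_j(1-\tau_j(1-2p))$, where $\tau_j=\tanh(\xi_j/2)$ and $|\tau_j|\le1-e^{-m\delta}$. In $1/\Omega$, replace each reciprocal factor by the first

$$
J=\lceil e^{m\delta}\log(8m)\rceil
$$

terms of its geometric series. Each relative error is at most $1/(8m)$. The product therefore changes by a factor in $[3/4,e^{1/4}]$, an interval whose endpoints have ratio less than two.

Fix $i$, and let $f$ be the probability density on $[0,1]$ proportional to $\prod_{l\ne i}(p-p_l)^2/\Omega(p)$. Exactness of the quadrature shows that its mean is $p_i$. The replacement above turns $f$ into a nonnegative polynomial of degree less than $Q=2mJ$. Markov's inequality then gives $f\le8Q^2$, so

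$$
\min\{p_i,1-p_i\}\ge1/(16Q^2).
$$

*Total weight.* Put $\sigma=\log(16Q^2)$, $z_*=\sigma+\log\sigma+1$, $y_*=e^{z_*}-1$, and $B=z_*+1$. We have $z_*\ge m\delta$ and $p_iy_*\ge2\sigma\ge z_*$. Since $H'(z_*)>0$,

$$
\sum_i\frac{w_i}{p_i}=\sum_i\frac{w_iy_*}{1+p_iy_*}\left(1+\frac1{p_iy_*}\right)\le z_*\left(1+\frac1{z_*}\right)=B.
$$

Using $H'(-z_*)<0$ and $K_p(-z)=K_{1-p}(z)$ gives $\sum_iw_i/(1-p_i)\le B$ in the same way. Adding the two bounds gives $\sum_i\mu_i\le2B$.

Equation (11) also gives $H'(z)\ge z-B$ for $z>0$. Integrating from $B$, where $H(B)\ge0$, completes property 3. Finally,

$$
\sigma\le2\log m+2m\delta+2\log\log(8m)+C,\qquad \log\sigma\le m\delta+\log\log(8m)+C,
$$

which proves (10). ∎

## C Lower bounds

### C.1 The quantized classifier

The margin is the sum of $G$ linear branches, each with weights $(0,2/15,1)$. Four-bit affine quantization on $[0,1]$ is exact. Two-bit round-to-nearest quantization changes the middle weight to zero.

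For $p\in(0,1)$ and $d\in\mathbb R^G$, give branch $g$ the input

$$
\Bigl(0,\ -\tfrac{15}2d_g,\ d_g+\tfrac1G\log\tfrac p{1-p}\Bigr).
$$

The teacher probability is $p$, and the loss is $K_p(\langle a,d\rangle)$. Call this an input of type $(p,d)$. It satisfies (1) when $\|d\|_1\le\Lambda$.

Assume $\Lambda\ge8$. For any $0<A\le\Lambda/8$, there is $0<b\le\Lambda/2$ with $K_{1/2}(b)=A$, because $\log\cosh(\Lambda/4)\ge\Lambda/8$. With $e_g$ denoting a coordinate vector, this provides two kinds of input:

- A *single input* of type $(1/2,be_g)$ has loss $Aa_g$.
- A *pair input* of type $(1/2,b(e_g-e_h))$ has loss $A(a_g-a_h)^2$. We allow $g=h$.

Each construction uses $2n\le G$ active tensors and sets $d_g=0$ for the others. Any probability left unassigned goes to an input with $d=0$.

A tensor occupies one byte at two bits and two bytes at four bits. A payload limit of $G+n$ bytes therefore forces at least $n$ active tensors to use two bits. Every such choice is feasible when the inactive tensors use two bits.

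### C.2 Parameters

Use $\lambda=\Lambda$ for Theorem 1 and $\lambda=\Lambda/2$ for Theorem 3. For a small absolute constant $c_0>0$, set

$$
N_\lambda=\min\{G,e^{\lambda/2-4\sqrt{\varepsilon\Lambda}}\},\qquad m=\lfloor c_0N_\lambda/\Lambda^2\rfloor .
$$

If $m=0$, both lower bounds are trivial for $c\le c_0$. Otherwise put $n=\lceil m\lambda\rceil$ and $\delta=\lambda/n$, and apply Lemma 7.

We have $2n\le G$, $m\delta\le1$, and $\log(8m)\le\Lambda$. For sufficiently small $c_0$, (10) gives

$$
B\le2\log N_\lambda\le\lambda-8\sqrt{\varepsilon\Lambda}. \tag{13}
$$

### C.3 Hiding a block from anchored profiles

*Lower bound in Theorem 1.* Split the active tensors into two blocks of size $n$, and call one block special. Let $A=\Lambda/8$ and $\gamma=4A/(5\Lambda^2)$. Assign probabilities as follows:

- Spread $1/5$ uniformly over the $n^2$ ordered pair inputs in the special block.
- Spread $2/5$ uniformly over the single inputs in the other block.
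- Give $\gamma\mu_i$ to type $(p_i,d)$, where $d$ equals $\delta$ on the special block and zero elsewhere.

The last probabilities total at most $2B\gamma\le1/5$, and these inputs have $\|d\|_1=\Lambda$.

Let $k_1,k_2$ count the two-bit tensors in the two blocks. If block $s$ is special, its pair inputs contribute $2Ak_s(n-k_s)/(5n^2)$. The last inputs contribute $2Ak_s^2/(5n^2)-\gamma H(\delta k_s)$. The mean loss is therefore

$$
R_s(a)=\alpha(k_1+k_2)-\gamma H(\delta k_s),\qquad \alpha=\frac{2A}{5n}.
$$

The two instances agree on every profile of order at most $m$.

Put $\Gamma=\gamma H(\Lambda)$. Among active tensors, assigning two bits to exactly the special block gives loss $\alpha n-\Gamma$, which is nonnegative. Properties 1 and 2 of Lemma 7 imply $H(\delta k)\le(k/n)H(\Lambda)$ for integers $0\le k\le n$. Every feasible $a$ thus satisfies

$$
\tfrac12\bigl(R_1(a)+R_2(a)\bigr)\ge(k_1+k_2)\Bigl(\alpha-\frac{\Gamma}{2n}\Bigr)\ge\alpha n-\frac\Gamma2 .
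$$

A rule restricted to order $m$ has the same output distribution on both instances. On one of them, its expected regret is at least

$$
\frac\Gamma2\ge\frac{(\Lambda-B)^2}{40\Lambda}>\varepsilon,
$$

by (13). Hence $r^*>m$. ∎

### C.4 Hiding a partition from adaptive measurements

Choose $u\in\{-1,1\}^{2n}$ uniformly subject to $\sum_gu_g=0$. On the active tensors, write

$$
k=\sum_ga_g,\qquad j=\sum_gu_ga_g .
$$

Let $\delta=\Lambda/(2n)$, $0<A\le\Lambda/8$, and $\gamma=4A/(3\Lambda^2)$. Take any $m$ for which Lemma 7 gives $B\le\Lambda/2$. Assign probabilities as follows:

- Spread $1/3$ uniformly over the $2n^2$ ordered pair inputs with $u_g=u_h$.
- Spread $1/3$ uniformly over the $2n$ single inputs.
- Give $\gamma\mu_i$ to type $(p_i,\delta u)$.

The last probabilities total at most $2B\gamma\le1/6$, and $\|\delta u\|_1=\Lambda$. The three contributions to the mean loss are

$$
\frac{A(2nk-k^2-j^2)}{6n^2},\qquad \frac{Ak}{6n},\qquad \frac{Aj^2}{6n^2}-\gamma H(\delta j).
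$$

Their sum is

$$
R_u(a)=R_0(k)-\gamma H(\delta j),\qquad R_0(k)=\frac{Ak(3n-k)}{6n^2}. \tag{14}
$$

By Lemma 7, $R_u\le R_0$ everywhere, with equality when $|j|\le m$.

Feasible allocations have $n\le k\le2n$, so $R_0(k)\ge A/3$. The allocation whose active two-bit tensors are those with $u_g=1$ has $k=j=n$. Its loss is $A/3-\Gamma$, where

$$
\Gamma=\gamma H(\Lambda/2)\ge\frac{2A}{3\Lambda^2}(\Lambda/2-B)^2. \tag{15}
$$

Fix the random seed of a rule making $T$ measurements, and run it with answers $R_0(k)$. Its queries and its returned allocation do not depend on $u$. Hoeffding's inequality for sampling without replacement [16] bounds the probability that a sum of $k$ draws from a balanced population of signs exceeds $m$ in absolute value by $2e^{-m^2/(2k)}$. All these allocations therefore have $|j|\le m$ with probability at least

$$
1-2(T+1)e^{-m^2/(4n)}. \tag{16}
$$

On this event, the actual run on $R_u$ is identical to the simulated one. It returns an allocation with loss at least $A/3$ and regret at least $\Gamma$. Bound (16) remains valid after averaging over the seed. Some fixed $u$ then satisfies it over the rule's randomness alone.

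*Lower bound in Theorem 3.* Use the parameters of Section C.2 and $A=\Lambda/8$. Equations (13) and (15) give $\Gamma>5\varepsilon$. Also $m^2/(4n)\ge m/(3\Lambda)$. If $T+1\le\frac14e^{m/(3\Lambda)}$, then (16) is at least $1/2$, so the expected regret exceeds $\varepsilon$. Hence

$$
\log(1+T^*)\ge\frac m{3\Lambda}-\log4\ge\frac{c_0N_\lambda}{3\Lambda^3}-2. \qquad∎
$$

*Proof of Theorem 4.* Take $n=G/2$, $A=\Lambda/8$, and $m=\lfloor\vartheta n\rfloor$ with $\vartheta=(\beta-4)/(6\beta)$. The construction has $O(G^2)$ inputs. By (10),

$$
\Lambda/2-B\ge\Bigl(\frac{\beta-4}4-o(1)\Bigr)\log G .
$$

Equation (15) gives $\Gamma=\Omega_\beta(A)=\Omega_\beta(\log G)$. For sufficiently small $c_\beta$ and $T\le e^{c_\beta G}$, the probability in (16) is $1-o(1)$. This proves the regret bound.

For a uniformly random feasible allocation, $k$ is binomial with parameters $(2n,1/2)$, conditioned on $k\ge n$. Thus $\mathbb E(k-n)=O(\sqrt n)$. By (14), the mean feasible loss is at most $A/3+O(A/\sqrt n)$. Writing $R_{\min}=\min_{\mathcal A}R_u\le A/3-\Gamma$, the normalized regret on the event in (16) is at least

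$$
\frac{A/3-R_{\min}}{A/3-R_{\min}+O(A/\sqrt n)}=1-o(1).
$$

It is well defined because $R_u(\mathbf1)=A/3>R_{\min}$, and it is nonnegative outside the event.

For clipping at $L\ge1$, take $A=1$ and $m=\lfloor G/\Lambda\rfloor$ instead. Then $m\delta\le1$ and $B\le(2+o(1))\log G$, so $\Gamma=\Omega_\beta(1)$. Single and pair losses are at most one. Since $K_p(z)\le z^2/8$, the remaining losses are also unclipped whenever $|j|\le m$.

The clipped mean therefore equals $R_0$ when $|j|\le m$ and is at most $R_u$ elsewhere. These are the only properties used above. Finally, $m^2/(4n)=\Omega_\beta(G/\log^2G)$, which gives the stated number of measurements. ∎
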